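\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tc}{T^{\mathrm{c}}}
\newcommand{\Sc}{S^{\mathrm{c}}}

\title{Sound and Complete Collision Timing in Polynomial Time for
Turn-to-Bearing Maneuvers with Varying Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two vehicles each turn in a known direction through less than a full circle
and then continue straight. Their turn radii, final bearings and speeds are
known only to lie in given ranges. Assuming that each radius stays constant,
Kouskoulas et al.\ compute a safe overapproximation of the times at which the
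vehicles can collide. We let each radius vary arbitrarily within its range,
allow any separation distance, and solve the resulting problem without false
alarms. For algebraic input data we decide in polynomial time whether a
conflict is ever possible. We also enclose the whole set of conflict times
with error $2^{-n}$, in time polynomial in $n$ and the input length. These
results need no genericity assumption and no unproved conjecture. For the
original constant-radius model we give a polynomial-time enclosure that is
always safe. It has the same accuracy unless one of two speed ratios lies
within $2^{-n}$ of an exceptional set, whose cardinality is bounded by an
absolute constant.
\end{abstract}

\section{Introduction}

A collision avoidance system has to judge a turn before the turn is flown. It
does not know how tightly each pilot will turn, where the turn will end, or how
the speed will change. It therefore needs the set $T$ of times at which
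\emph{some} admissible pair of trajectories is in horizontal conflict.
Aircraft must be separated vertically during $T$. Omitting a time is unsafe,
while adding one may forbid a maneuver that was safe.

Kouskoulas, Machado, Genin, Schmidt, Papusha and Brul\'e \cite{waves} study
this problem for \emph{turn-to-bearing} motion, in which a circular arc of
unknown but constant radius is followed by a tangent ray. They determine the
collision times exactly at any given point of the plane. For the encounter as a
whole, they cover the conflict area with polygons and replace the wavefronts in
each polygon by lines and circles. Their main result is an interval that
contains all collision times. It is sound but not complete: it may be nonempty
for a safe encounter, and no bound is given for its excess. Their future work
includes the tradeoff between accuracy and cost, a proof that accommodates a
disk around each vehicle, and trajectories other than exact arcs.

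This paper makes two contributions. Both concern one turn per vehicle, of known
direction and through less than $2\pi$, with any separation distance
$\rho\ge0$ and an unbounded time horizon. The input numbers are algebraic, and
angles are given by their sines and cosines.

The first (Theorem~\ref{thm:main}) is a sound and complete solution for the
larger family of maneuvers in which the radius may vary arbitrarily within its
range. In time polynomial in the input length and in $n$, we compute a finite
union of intervals that contains $T$ and lies within $2^{-n}$ of $T$. In
particular we decide exactly whether the encounter is safe and whether the
danger ever ends, and we obtain the earliest and latest conflict times to $n$
binary places. Grazing encounters, where an arbitrarily small change of the
data changes the answer, are included.

The second (Theorem~\ref{thm:const}) concerns the constant-radius model of
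\cite{waves} itself. We give a polynomial-time enclosure that is always sound.
Its error is at most $2^{-n}$ provided that the least and greatest possible
ratios of the two speeds are at distance at least $2^{-n}$ from an exceptional
set. That set depends only on the geometry and has bounded cardinality. We do
not obtain an exact decision at the exceptional ratios.

The larger family is the easier one for the following reason. When the radius
may vary, a few arcs of the two extreme radii reproduce any position and path
length. Path length then becomes a linear form in angles with \emph{fixed}
coefficients. The extrema of such a form occur at algebraic points, where
Baker's theorem on logarithms determines their signs. Our complexity bounds are
theoretical. The exponents are large, the algorithms have not been implemented,
and the proofs have not been machine-checked.

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:found} defines the
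kinematics and reduces them to finitely many parameters.
Section~\ref{sec:timing} confines the boundary of $T$ to a finite set of
critical times, and Section~\ref{sec:quant} develops the tests that locate
them. Sections~\ref{sec:main} and~\ref{sec:const} prove the two main theorems.
We close with future work and conclusions.

\section{Literature Review}\label{sec:lit}

The closest work is \cite{waves}, which extends \cite{fmics}. We take from it
the problem, the separation of path geometry from speed, and the criterion that
two arrival intervals must overlap. Its Section~7.3 argues informally that the
extreme times for the \emph{approximating} waves occur at finitely many
critical points. Theorem~\ref{thm:crit} below is a statement of that kind for
the exact motion. Describing an encounter by the two distances traveled is the
coordination diagram idea of \cite{odonnell}.

Other analyses make different assumptions. The verification results in
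\cite{adler,corners} concern turns past a stationary obstacle. The recent
methods in \cite{dietrich,colnav} handle bounded uncertainty about targets
predicted to move at constant velocity. In \cite{feurgard}, separation between
two known Dubins paths flown at constant speed is checked by numerical global
optimization. None of these gives an exact decision procedure for two uncertain
turns.

Baker's theorem was brought into exact geometric computation by Chang et
al.\ \cite{chang}, for shortest paths among discs. Choi, Pae, Park and Yap
\cite{choi} used it to decide in polynomial time whether a ball in helical
motion hits a ball in algebraic motion. This is the nearest exact collision
result that we know. Both motions there are prescribed and only one is
transcendental, whereas here both vehicles turn and each chooses its radius and
speed as functions of time. Rojas \cite{rojas} counts the roots of a linear form
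in logarithms in one variable from the signs of its critical values.
Theorem~\ref{thm:zero} applies the idea behind these works to semialgebraic
sets in several variables.

General decision procedures do not give our first result. The method of
\cite{mccallum} lets only one variable occur inside the arctangent.
First-order questions about restricted trigonometric functions are decidable if
Schanuel's conjecture holds \cite{macintyre}. The $\delta$-complete procedures
of \cite{gao} may report a conflict that exists only after the constraints are
perturbed; Theorem~\ref{thm:const}(b) is a guarantee of that type.

Finally, Patsko and Fedotov \cite{patsko} describe the reachable set of a single
car that turns strictly to one side. Our Lemma~\ref{lem:arcs} is closely related
to their switching results and is an instance of a classical moment argument
\cite{krein}. We include its proof for completeness.

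\section{Foundations for Turns of Varying Radius}\label{sec:found}

\subsection{Non-deterministic Kinematics}

We identify the plane with $\mathbb C$. A vehicle is specified by a turn
direction and a tuple
$(p_0,\theta_0,r_\alpha,r_\beta,\theta_\alpha,\theta_\beta,s_\alpha,s_\beta)$,
where $p_0$ and $\theta_0$ are its initial position and heading, and
\[
0<r_\alpha\le r_\beta,\qquad 0\le\theta_\alpha\le\theta_\beta<2\pi,\qquad
0<s_\alpha\le s_\beta .
\]
It turns through some angle in $[\theta_\alpha,\theta_\beta]$ and then goes
straight forever. After it has turned through $\phi$ its radius is $r(\phi)$,
where $r$ is any measurable function with values in $[r_\alpha,r_\beta]$. For a
left turn, the possible pairs of position $p$ and distance traveled $d$ are
\begin{equation}\label{eq:pd}
p=p_0+e^{\ii\theta_0}\Big(\int_0^\theta r(\phi)e^{\ii\phi}\,d\phi
 +\ell e^{\ii\theta}\Big),\qquad d=\int_0^\theta r(\phi)\,d\phi+\ell ,
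\end{equation}
where the angle $\theta$ turned so far and the straight length $\ell$ satisfy
\begin{equation}\label{eq:adm}
0\le\theta\le\theta_\beta\ \land\ \ell\ge0\ \land\
(\ell=0\lor\theta\ge\theta_\alpha).
\end{equation}
For a right turn, the bracket in Eq.~\eqref{eq:pd} is conjugated. The speed is
any continuous function with values in $[s_\alpha,s_\beta]$, so the possible
values of $d$ at time $t$ fill $[s_\alpha t,s_\beta t]$.

An \emph{encounter} consists of an ownship and an intruder, marked by
superscripts $o$ and $i$, and a separation distance $\rho\ge0$. Its
\emph{conflict set} is
\[
T=\{t\ge0 : |J^o(t)-J^i(t)|\le\rho
\text{ for some admissible trajectories } J^o,J^i\}.
\]
We write $\Tc\subseteq T$ for the set obtained when both radius functions must
be constant. The set enclosed in \cite{waves} is $\Tc$ with $\rho=0$. If both
radii are known, that is $r_\alpha=r_\beta$ for each vehicle, then $\Tc=T$.

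An encounter is \emph{algebraic} if $\rho$, the initial coordinates, the radius
and speed bounds, and the sines and cosines of
$\theta_0,\theta_\alpha,\theta_\beta$ are algebraic. Each of these numbers is
given by a densely written integer polynomial and an isolating interval, and $L$
denotes the total length. Whole numbers of degrees are allowed. A nonzero
rational number of radians is not, so a bearing range given that way must first
be widened slightly. Running times count bit operations.

Two examples show what has to be handled. In both,
$[\theta_\alpha,\theta_\beta]=[\pi,3\pi/2]$ and the ownship starts at $0$ with
heading $0$ and turns left. First let $[r_\alpha,r_\beta]=[1,2]$. A quarter turn
of radius $1$ followed by a quarter turn of radius $2$ reaches $-1+3\ii$ after
distance $3\pi/2$. By \cite[Thm.~9]{waves}, the shortest constant-radius path to
that point has length $3\pi/2+1$. So the constant-radius timing bounds do not
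cover varying radii.

Next let all radii and speeds be $1$, let $\rho=0$, and let the intruder be the
mirror image of the ownship in the line $\operatorname{Re}p=c$. Then
$T=\{\pi/6,5\pi/6\}$ for $c=1/2$, $T=\{\pi/2\}$ for $c=1$, and $T=\emptyset$ for
$c>1$. So $T$ can have gaps and transcendental endpoints, and it does not depend
continuously on the data.

\subsection{Path Properties}

Put $(r_1,\dots,r_5)=(r_\alpha,r_\beta,r_\alpha,r_\beta,r_\alpha)$ and $r_6=0$.

\begin{lemma}[Five arcs suffice]\label{lem:arcs}
Let $0\le\theta<2\pi$ and let $r:[0,\theta]\to[r_\alpha,r_\beta]$ be measurable.
There are $0=\psi_0\le\psi_1\le\dots\le\psi_5=\theta$ such that the function
equal to $r_j$ on $(\psi_{j-1},\psi_j)$ has the same integrals as $r$ against
$1$, $\cos\phi$ and $\sin\phi$.
\end{lemma}

\begin{proof}
As $\tilde r$ ranges over the admissible radius functions, the vectors
$\int_0^\theta\tilde r(\phi)(1,\cos\phi,\sin\phi,\phi)\,d\phi$ form a convex set
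in $\R^4$, which is compact by weak compactness. Among its points whose first
three coordinates agree with those of $r$, choose the one with the largest
fourth coordinate, and let $r^*$ produce it. This point is not interior, so it
has a supporting hyperplane. Hence $r^*$ maximizes $\int\tilde r q$ for some
$q=c_0+c_1\cos\phi+c_2\sin\phi+c_3\phi$ with coefficients not all zero.

If $q$ is constant, it has no zeros. Otherwise $q'$ has at most two zeros in
$[0,2\pi)$, and $q$ has at most three by Rolle's theorem. Almost everywhere,
$r^*=r_\beta$ where $q>0$ and $r^*=r_\alpha$ where $q<0$. Thus $r^*$ has at most
four alternating steps, and these fit into the pattern $r_1,\dots,r_5$.
\end{proof}

We use the coordinates $x_j=\tan(\psi_j/8)\in[0,1)$. Then
$e^{\ii\psi_j}=\big((1+\ii x_j)/(1-\ii x_j)\big)^4$, and Eq.~\eqref{eq:pd}
becomes
\begin{align}
p&=p_0+e^{\ii\theta_0}\Big(-\ii\sum_{j=1}^5
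 r_j\big(e^{\ii\psi_j}-e^{\ii\psi_{j-1}}\big)+\ell e^{\ii\psi_5}\Big),\notag\\
d&=\ell+\sum_{j=1}^5 8(r_j-r_{j+1})\arctan x_j .\label{eq:len}
\end{align}
The position is a rational function of $(x_1,\dots,x_5,\ell)$. The ordering of
the $\psi_j$ and Eq.~\eqref{eq:adm} are closed semialgebraic conditions on these
coordinates.

A \emph{configuration} $z\in\Omega=[0,1]^{10}\times\R^2$ lists the angular
coordinates of both vehicles, renumbered $x_1,\dots,x_{10}$, and the lengths
$\ell^o,\ell^i$. Let $S\subseteq\Omega$ be the closed semialgebraic set of
admissible configurations with $|p^o-p^i|\le\rho$. Let $u(z)$ and $v(z)$ be the
distances traveled by the ownship and the intruder, as given by
Eq.~\eqref{eq:len}.

\subsection{Background Results}

We rely on three published results.

\paragraph{Cell decomposition \cite{collins,bpr}.}
Fix the number of variables, free and bound. Given a prenex first-order formula
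over the reals with densely written integer polynomials, one can partition the
set it defines into cells in polynomial time. Each cell comes with a
quantifier-free description and an algebraic sample point. Each is a connected
real-analytic submanifold, because the sections in Collins's construction are
roots of constant multiplicity and hence simple roots of a derivative. A bounded
number of algebraic constants may occur in the formula, since each can be
replaced by one more variable. Every formula below has a bounded number of
variables and of such constants.

\paragraph{Baker's bound \cite[Thm.~1]{baker}.}
We use it in the following form. For each $m$ there is a computable $c$ with
this property. Let $\alpha_1,\dots,\alpha_m\neq0$ and $\beta_0,\dots,\beta_m$ be
algebraic numbers whose minimal polynomials over $\mathbb Z$ have degree at most
$D\ge2$ and coefficients of modulus at most $Q\ge4$. Then, with principal
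logarithms, $\beta_0+\sum_j\beta_j\log\alpha_j$ is either zero or at least
$\exp(-(D\log Q)^c)$ in modulus.

\paragraph{Uniform finiteness \cite{vdd86}, \cite[Chs.~3 and 7]{vdd98}.}
The sets that are first-order definable from polynomials and
$\arctan|_{[0,1]}$ form an o-minimal structure. Consequently:
\begin{itemize}
\item[(U1)] In a definable family of subsets of $\R$, the number of connected
components is bounded.
\item[(U2)] For each member of a definable family of subsets of $\R^2$, a
uniformly bounded number of points cuts the first axis into open intervals with
the following property. Over each interval the member is a finite union of
graphs and open bands between graphs, and each function involved is convex,
concave, or identically $\pm\infty$.
\end{itemize}
Here (U2) is $C^2$ cell decomposition, followed by (U1) applied to the signs of
the second derivatives.

\medskip
We also use Euler's series
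\[
\arctan x=\sum_{m\ge0}\frac{4^m(m!)^2}{(2m+1)!}\,
\frac{x^{2m+1}}{(1+x^2)^{m+1}} .
\]
On $[0,1]$ each term is nonnegative and at most half the preceding one. So the
sum $A_k$ of the first $k$ terms, a rational function of size polynomial in $k$,
satisfies
\begin{equation}\label{eq:euler}
(1-2^{-k})\arctan x\le A_k(x)\le\arctan x\qquad(0\le x\le1).
\end{equation}

\section{Reasoning about Timing in Configuration Space}\label{sec:timing}

\subsection{Timing at One Configuration}

Let $B=[s^o_\alpha,s^o_\beta]\times[s^i_\alpha,s^i_\beta]$ be the box of speeds,
and put
\[
f=\max\big(u/s^o_\beta,\ v/s^i_\beta\big),\qquad
g=\min\big(u/s^o_\alpha,\ v/s^i_\alpha\big).
\]
The next lemma is the overlap criterion of \cite[Thm.~6]{waves}, applied to a
configuration instead of a point of the plane. An interval $[f,g]$ with $f>g$ is
empty.

\begin{lemma}[Configuration timing]\label{lem:point}
The set $T$ is closed, and
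\begin{equation}\label{eq:T}
T=\{t\ge0:(u(z),v(z))\in tB\text{ for some }z\in S\}
 =\bigcup_{z\in S}[f(z),g(z)].
\end{equation}
For $z\in S$, we have $f(z)\le g(z)$ if and only if both
\[
h_1=v/s^i_\alpha-u/s^o_\beta\qquad\text{and}\qquad
h_2=u/s^o_\alpha-v/s^i_\beta
\]
are nonnegative at $z$. Moreover $h_1+h_2\ge0$ on $S$.
\end{lemma}

\begin{proof}
The first equality follows from Lemma~\ref{lem:arcs}, because paths and speeds
are chosen independently. The second restates the four inequalities that define
$tB$. Since $\ell^o\le u$ and $\ell^i\le v$, the configurations that witness a
bounded set of times lie in a compact subset of $S$. Hence $T$ is closed. The
last two assertions follow from $u/s^o_\beta\le u/s^o_\alpha$ and
$v/s^i_\beta\le v/s^i_\alpha$.
\end{proof}

\subsection{Critical Times}

Although $u$ and $v$ are transcendental, the coefficients of $du$ and $dv$ are
rational functions. So we can divide $S$ algebraically according to how the two
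distances can be varied. For each corner $(a,b)$ of $B$ put $h_{ab}=v/b-u/a$.
This vanishes when vehicles with average speeds $a$ and $b$ arrive together.

\begin{lemma}[Strata]\label{lem:strata}
The set $S$ has a finite partition into connected semialgebraic analytic
submanifolds, called strata, such that the restriction to each stratum of each
of the forms $du$, $dv$, $dh_{ab}$ and $du\wedge dv$ vanishes either everywhere
or nowhere. For an algebraic encounter it can be computed in polynomial time.
\end{lemma}

\begin{proof}
Partition $S$ into cells and let $\sigma$ be one of them. A vector $\xi$ is
tangent to $\sigma$ at $z$ exactly when
\[
\forall\eps>0\ \exists z'\in\sigma\ \exists c>0:\quad
|z'-z|<\eps\ \land\ |c(z'-z)-\xi|<\eps .
\]
So the zero set of each restricted form has a first-order description. Split
$\sigma$ according to membership in these at most seven sets, and partition the
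pieces into cells. A new cell of the same dimension as $\sigma$ is open in
$\sigma$ and has the same tangent spaces, so it has the required property.
Repeat the construction on the new cells of lower dimension. The depth of the
recursion is bounded by the dimension of $\Omega$, and each level increases time
and size polynomially.
\end{proof}

Call a stratum $\sigma$ a \emph{crossing} for the corner $(a,b)$ if, on
$\sigma$, the form $du\wedge dv$ vanishes everywhere while $du$ and $dh_{ab}$
vanish nowhere. A crossing may have high dimension, but its timing is governed
by a single variable.

\begin{lemma}[Monotonicity on a crossing]\label{lem:graph}
On a crossing $\sigma$ for $(a,b)$ we have $h_{ab}=F\circ u$, where $F$ is
strictly monotone on the open interval $u(\sigma)$. In particular, $u$ has the
same value at all zeros of $h_{ab}$ in $\sigma$.
\end{lemma}

\begin{proof}
Write $h=h_{ab}$, so that $du\wedge dh=0$ on $\sigma$. Every point of $\sigma$
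lies in an analytic coordinate box $U$ whose first coordinate is $u$. On this
box $h=F_U\circ u$, with $F_U$ analytic on the open interval $u(U)$.

Join any two points $z,z'\in\sigma$ by a chain of such boxes $U_1,\dots,U_m$ in
which consecutive boxes meet. Suppose that $F_{U_1},\dots,F_{U_j}$ are
restrictions of one analytic function $G$ on the interval
$I=u(U_1\cup\dots\cup U_j)$. Then $G$ and $F_{U_{j+1}}$ agree on the nonempty
open set $u(U_j\cap U_{j+1})$. By the identity theorem they agree on the whole
interval $I\cap u(U_{j+1})$. By induction, all $m$ functions have a common
extension. Hence $u(z)=u(z')$ implies $h(z)=h(z')$. Thus $h=F\circ u$ with $F$
analytic, and $F'$ has no zero because $dh=F'(u)\,du$ has none.
\end{proof}

The set $\Lambda$ of \emph{critical times} consists of $0$ and the following
numbers:
\begin{enumerate}
\item $u(\sigma)/a$, where $u$ is constant on the stratum $\sigma$ and
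$a\in\{s^o_\alpha,s^o_\beta\}$;
\item $v(\sigma)/b$, where $v$ is constant on the stratum $\sigma$ and
$b\in\{s^i_\alpha,s^i_\beta\}$;
\item $u(z)/a$, where $z$ lies in a crossing for $(a,b)$ and $h_{ab}(z)=0$.
\end{enumerate}
By Lemma~\ref{lem:graph}, each stratum contributes at most eight numbers.

\begin{theorem}[Boundary times are critical]\label{thm:crit}
Every boundary point of $T$ belongs to $\Lambda$.
\end{theorem}

\begin{proof}
Since $T$ is closed, it suffices to show that every $t\in T\setminus\Lambda$ is
interior. We have $t>0$ and $(u(z),v(z))=t(a,b)$ for some $z\in S$ and
$(a,b)\in B$. Let $\sigma$ be the stratum of $z$, and let $t'$ be close to $t$.
Call $a$ or $b$ \emph{extreme} if it is an endpoint of its speed range.

If neither is extreme, $z$ itself shows that $t'\in T$.

Otherwise, if $a$ is extreme then $u$ is not constant on $\sigma$, because
$t\notin\Lambda$. So $du$ does not vanish on $\sigma$, and there is
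$z'\in\sigma$ close to $z$ with $u(z')=at'$. If $b$ is not extreme, then
$v(z')/t'$ is close to $b$ and is an admissible speed, so $t'\in T$. The case in
which only $b$ is extreme is symmetric.

Finally let both be extreme. If $du\wedge dv$ vanishes nowhere on $\sigma$, then
$(u,v)$ is an open map on $\sigma$ and takes the value $t'(a,b)$. If it vanishes
everywhere, then so does $dh_{ab}$. Indeed, otherwise $\sigma$ would be a
crossing, and $h_{ab}(z)=0$ would give $t\in\Lambda$. Therefore $h_{ab}=0$
throughout $\sigma$, and the point $z'$ above also satisfies $v(z')=bt'$. In
both cases $t'\in T$.
\end{proof}

\section{Quantifying Timing over All Configurations}\label{sec:quant}

Two tasks remain. We must locate the critical times, and we must determine which
parts of the time axis near and between them contain conflicts. Both reduce to
one exact test. From here on the encounter is algebraic.

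\subsection{An Exact Test for Simultaneous Arrival}

An \emph{angular form} is a function
\[
h(z)=w(z)+\sum_{j=1}^{10}c_j\arctan x_j,\qquad w(z)=c^o\ell^o+c^i\ell^i,
\]
with real algebraic coefficients. Examples are $u$, $v$, $h_1$, $h_2$ and
$h_{ab}$. By Eq.~\eqref{eq:euler}, an angular form can be approximated within
$\eps$ on all of $\Omega$ by a rational function, in time polynomial in its size
and in $\log(1/\eps)$.

\begin{theorem}[Zeros of an angular form]\label{thm:zero}
Let an angular form $h$ and a quantifier-free description of a semialgebraic set
$X\subseteq\Omega$ be given, with total length $L'$.
\begin{enumerate}
\item[(a)] Whether $h$ has a zero in $X$ can be decided in time polynomial in
$L'$.
\item[(b)] If $h$ is positive somewhere in $X$, then it is positive at a point
of $X$ of norm at most $2^{\mathrm{poly}(L')}$.
\end{enumerate}
The set $X$ need not be closed or bounded.
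\end{theorem}

\begin{proof}
\emph{Reduction to a bounded set.} Take an integer $R\ge1+\sum_j|c_j|$ of
polynomial length, and put
\[
\Pi(z)=\big(\max(-R,\min(R,w(z))),\,x_1,\dots,x_{10}\big),\qquad
H(y)=y_0+\sum_{j=1}^{10}c_j\arctan y_j .
\]
On $\Omega$ the sum of arctangent terms has modulus less than $R$, so
$H(\Pi(z))$ has the same sign as $h(z)$. The set $Y=\Pi(X)$ is bounded and
semialgebraic. The gradient of $H$ is rational, and $|\nabla H|\le R$.

\emph{Signs at algebraic points.} We have
$\arctan y_j=\frac1{2\ii}\log\frac{1+\ii y_j}{1-\ii y_j}$. Let $y\in\overline Y$
be an algebraic point with a description of polynomial length. Baker's bound
gives an integer $P$, polynomial in $L'$, such that $H(y)=0$ or
$|H(y)|\ge2^{-P}$. Evaluating $H(y)$ within $2^{-P-2}$ determines its sign, zero
included, in polynomial time.

\emph{Extrema occur at algebraic points.} For a semialgebraic set
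$Z\subseteq\overline Y$, let $Z^+$ be the set of $y\in Z$ such that
\begin{equation}\label{eq:stat}
\forall\eps>0\ \exists\delta>0\ \forall y'\in Z:\quad
|y'-y|<\delta\ \rightarrow\ \nabla H(y)\cdot(y'-y)\le\eps|y'-y| .
\end{equation}
Define $Z^-$ in the same way from $-H$. These sets are semialgebraic. By
differentiability, $Z^+$ contains every maximizer of $H$ on $Z$, and $Z^-$
contains every minimizer.

Let $\xi$ be tangent at $y$ to a cell of $Z^+$. Letting $y'$ approach $y$ within
the cell from the directions $\xi$ and $-\xi$ in Eq.~\eqref{eq:stat} gives
$\nabla H(y)\cdot\xi=0$. So $H$ is constant on each cell of $Z^+$, and likewise
on each cell of $Z^-$. Let $\Sigma(Z)\subseteq Z$ be the set of sample points of
all these cells. It is computable in polynomial time. It contains a maximizer of
$H$ on $Z$ if there is one, and a minimizer if there is one.

\emph{Proof of (a).} Partition $Y$ into cells and consider each cell $Z$. If $H$
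takes both a positive and a negative value on $\Sigma(\overline Z)$, then it
does so on $Z$ by continuity. It then vanishes in $Z$ by connectedness.
Otherwise, since $\overline Z$ is compact, either $H\ge0$ throughout $Z$ or
$H\le0$ throughout $Z$. Any zero in $Z$ is then an extremum on $Z$. So there is
one if and only if $H$ vanishes at a point of $\Sigma(Z)$.

\emph{Proof of (b).} The maximum of $H$ on $\overline Y$ is positive and is
attained at some $y^*\in\Sigma(\overline Y)$. Hence $H(y^*)\ge2^{-P}$ with $P$
polynomial. The set $\{z\in X:|\Pi(z)-y^*|<2^{-P}/R\}$ is nonempty, and $h$ is
positive on it. It has a description of polynomial length, so any of its sample
points has the required norm.
\end{proof}

\subsection{Restricting the Test to a Time Window}

Asking for a conflict in a given time window adds further transcendental
constraints, which Theorem~\ref{thm:zero} cannot treat exactly. We approximate
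those constraints and absorb them into $X$, while keeping the condition of
simultaneous arrival exact. The approximation can then misplace a conflict
slightly in time, but it cannot create one.

\begin{lemma}[Window test]\label{lem:window}
There is a polynomial-time test that takes an algebraic encounter and rationals
$\tau_1\le\tau_2$ and $\eps>0$. It accepts if $T$ meets $[\tau_1,\tau_2]$, and it
accepts only if $T$ meets $[\tau_1-\eps,\tau_2+\eps]$.
\end{lemma}

\begin{proof}
Approximating $u$ and $v$ gives semialgebraic functions $\tilde f,\tilde g$
within $\eps/2$ of $f,g$ on $\Omega$. Let
\[
X=\{z\in S:\tilde f(z)\le\tau_2+\eps/2\ \land\
\tilde g(z)\ge\tau_1-\eps/2\}.
\]
The test accepts if $f(z)\le g(z)$ for some $z\in X$. A witness for a time in
$T\cap[\tau_1,\tau_2]$ is such a point. Conversely, such a point has
$f\le\tau_2+\eps$ and $g\ge\tau_1-\eps$. So the nonempty interval
$[f,g]\subseteq T$ meets $[\tau_1-\eps,\tau_2+\eps]$.

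By Lemma~\ref{lem:point}, we must decide whether $h_1$ and $h_2$ are both
nonnegative somewhere in $X$. Apply Theorem~\ref{thm:zero}(a) to each. If one of
them has a zero in $X$, the other is nonnegative there because $h_1+h_2\ge0$,
and we accept. If neither has a zero, both have constant sign on each cell of
$X$. We then find their signs at the sample points by Baker's bound, as above.
\end{proof}

\begin{lemma}[Locating the critical times]\label{lem:locate}
Given a rational $\eps\in(0,1]$, one can compute in polynomial time a list of
rationals that has an entry within $\eps$ of each element of $\Lambda$.
\end{lemma}

\begin{proof}
There are polynomially many strata, and their construction records which forms
vanish on each. Critical times of the first two kinds are obtained by evaluating
$u$ or $v$ at a sample point. Now let $\sigma$ be a crossing for $(a,b)$.
Theorem~\ref{thm:zero}(a) decides whether $h_{ab}$ vanishes in $\sigma$. Suppose
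it does, and let $t^*$ be the resulting critical time.

We first bound $t^*$. By Lemma~\ref{lem:graph}, one of $\pm h_{ab}$ is positive
on $\sigma$ exactly where $u>at^*$. Such points exist because $u(\sigma)$ is
open. By Theorem~\ref{thm:zero}(b), one of them has norm at most
$2^{\mathrm{poly}(L)}$. Hence $0\le t^*\le2^{\mathrm{poly}(L)}$.

Take a rational function $\tilde u$ with $|\tilde u-u|\le a\eps/2$ on $\Omega$.
For a rational $\tau$, Theorem~\ref{thm:zero}(a) decides whether $h_{ab}$
vanishes in $\sigma\cap\{\tilde u\le a\tau\}$. The answer yes implies
$t^*\le\tau+\eps/2$, and the answer no implies $t^*>\tau-\eps/2$. The answer is
no at $\tau=-1$. Trying $\tau=1,2,4,\dots$ gives a yes after polynomially many
steps. Bisection then finds a no at some $\tau_1$ and a yes at some
$\tau_2\le\tau_1+\eps/2$, and so $|t^*-\tau_2|\le\eps$.
\end{proof}

\section{Sound and Complete Solution for Turns of Varying Radius}
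\label{sec:main}

We can now compute the conflict set. Closed intervals below may be single points
or half-lines, and the distance to the empty set is infinite.

\begin{theorem}[Complete collision timing]\label{thm:main}
For turns of varying radius and any $\rho\ge0$, the conflict set $T$ is a union
of at most $N$ closed intervals, where $N$ is an absolute constant. Given an
algebraic encounter of length $L$ and an integer $n\ge1$, a deterministic
algorithm computes in time polynomial in $L$ and $n$ a finite union
$\widetilde T$ of closed intervals with rational endpoints such that
\[
T\ \subseteq\ \widetilde T\ \subseteq\ \{t:\dist(t,T)\le2^{-n}\}.
\]
In particular, whether $T$ is empty and whether $T$ is bounded are decided
exactly in time polynomial in $L$. When they exist, the earliest and latest
conflict times $t_e=\min T$ and $t_l=\max T$ are obtained within $2^{-n}$, with
the error on the safe side.
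\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:T}, for each choice of turn directions the sets $T$ form a
definable family, parameterized by the data of the encounter. They are closed, so
(U1) gives the first assertion.

Put $\eps=2^{-n-1}$ and divide $[0,\infty)$ into the grid intervals
$[j\eps,(j+1)\eps]$. Compute the list of Lemma~\ref{lem:locate}, and \emph{mark}
each grid interval within distance $2\eps$ of an entry. There are polynomially
many marked intervals. The unmarked ones form polynomially many maximal runs, the
last of which is a half-line. We store each run by its endpoints.

Every run is at distance greater than $\eps$ from $\Lambda$. By
Theorem~\ref{thm:crit}, its closed $\eps$-neighborhood is an interval containing
no boundary point of $T$. That neighborhood is therefore contained in $T$ or
disjoint from $T$. The window test, applied to any one grid interval of the run,
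tells us which.

Let $\widetilde T$ be the union of the runs contained in $T$ and the marked
intervals that the window test accepts. Then $T\subseteq\widetilde T$, and every
point of an accepted marked interval is within $2\eps=2^{-n}$ of $T$. The two
inclusions show that $\widetilde T$ is empty, or bounded, exactly when $T$ is.
Taking $n=1$ therefore decides both questions.
\end{proof}

As in \cite{waves}, one may also ask where a conflict can happen, and there may
be more than two vehicles.

\begin{corollary}[Regions and several vehicles]
The algorithmic assertions of Theorem~\ref{thm:main} remain true if conflicts are
counted only while the ownship is in a given set
$\mathcal P=\{\mathbf x\in\R^2:A\mathbf x\le\mathbf b\}$ with rational data. They
also remain true for the set of times at which some pair among any number of given
vehicles can be in conflict.
\end{corollary}

\begin{proof}
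Adding the condition $p^o\in\mathcal P$ leaves $S$ closed and semialgebraic, with
a description of polynomial length. The proofs are then unchanged. For several
vehicles, take the union of the outputs over all pairs.
\end{proof}

\section{Sound Solution with an Error Bound for Constant Radii}
\label{sec:const}

Theorem~\ref{thm:main} encloses $\Tc$ as well, but it also reports conflicts that
require a radius to change. We now treat $\Tc$ directly. A vehicle is described by
$(r,x,\ell)$ with $x=\tan(\theta/8)$. The admissible pairs with
$|p^o-p^i|\le\rho$ form a closed semialgebraic set $\Sc\subseteq\R^6$, and
\[
u=\ell^o+8r^o\arctan x^o,\qquad v=\ell^i+8r^i\arctan x^i .
\]
Lemma~\ref{lem:point} holds for $\Tc$ and $\Sc$, without any need for
Lemma~\ref{lem:arcs}. Theorem~\ref{thm:zero} does not apply, because the
coefficients of the arctangents are now variables. We approximate them instead, and
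bound the effect of doing so.

The \emph{geometry} of an encounter means all of its data except the speed bounds.
It determines the set $K=\{(u(z),v(z)):z\in\Sc\}$. The least and greatest speed
ratios are
\[
\lambda_-=s^i_\alpha/s^o_\beta,\qquad\lambda_+=s^i_\beta/s^o_\alpha .
\]
For $u>0$, the condition $f\le g$ says that $\lambda_-\le v/u\le\lambda_+$.

Fix a number $M\ge\rho+|p_0^o-p_0^i|+4\pi\max(r^o_\beta,r^i_\beta)$. Each vehicle
satisfies $d\ge|p-p_0|\ge\ell-r\theta\ge d-4\pi r_\beta$. The triangle inequality
then gives
\begin{equation}\label{eq:strip}
|u-v|\le M\qquad\text{for all }(u,v)\in K .
\end{equation}

\begin{lemma}[Stability in the speed ratio]\label{lem:stable}
There is an absolute constant $N'$ such that every geometry has a set $\mathcal E$
of at most $N'$ real numbers with the following property. Suppose that $\gamma>0$,
$\dist(\lambda^*,\mathcal E)\ge\gamma$, $|\lambda-\lambda^*|\le\gamma/4$, $u>0$ and
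$(u,\lambda u)\in K$. Then $u\le2M/\gamma$, and there is $u'>0$ with
\[
(u',\lambda^*u')\in K,\qquad |u'-u|\le8M\gamma^{-2}|\lambda-\lambda^*| .
\]
\end{lemma}

\begin{proof}
The sets $K'=\{(\lambda,u):u>0,\ (u,\lambda u)\in K\}$ form a definable family as
the geometry varies. Let $\mathcal E$ consist of $1$ and the cut points given by
(U2). The interval $I=[\lambda^*-\gamma/2,\lambda^*+\gamma/2]$ contains no cut point
and is at distance at least $\gamma/2$ from $1$. By Eq.~\eqref{eq:strip}, the points
of $K'$ over $I$ have $0<u\le2M/\gamma$.

Hence the functions that describe $K'$ over $I$ are finite there, with values in
$[0,2M/\gamma]$. Each is convex or concave. Comparing with the secants over the two
outer quarters of $I$ shows that each is Lipschitz on the middle half, with constant
$(2M/\gamma)/(\gamma/4)=8M\gamma^{-2}$. The point $(\lambda,u)$ lies on one of the
graphs or in one of the bands. In a band, it lies on the graph of a fixed strict
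convex combination of the two bounding functions. In either case, follow that graph
from $\lambda$ to $\lambda^*$.
\end{proof}

\begin{theorem}[Constant-radius collision timing]\label{thm:const}
Given an algebraic encounter of length $L$, with any $\rho\ge0$, and an integer
$n\ge1$, a deterministic algorithm computes in time polynomial in $L$ and $n$ a
finite union $\widetilde T$ of closed intervals with rational endpoints such that:
\begin{enumerate}
\item[(a)] $\Tc\subseteq\widetilde T$.
\item[(b)] Every point of $\widetilde T$ is within $2^{-n}$ of a constant-radius
conflict time for the widened speed ranges
$[(1-2^{-n})s_\alpha,(1+2^{-n})s_\beta]$.
\item[(c)] If $\lambda_-$ and $\lambda_+$ are at distance at least $2^{-n}$ from the
set $\mathcal E$ of Lemma~\ref{lem:stable}, then every point of $\widetilde T$ is
within $2^{-n}$ of $\Tc$ itself. In that case $\widetilde T$ is empty exactly when
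$\Tc$ is.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $M$ to be an integer of polynomial length. Put $\gamma=2^{-n}$ and
$s=\min(s^o_\alpha,s^i_\alpha)$. For an integer $k$ put
\[
\delta=2^{1-k},\qquad\eta=4\delta\lambda_+,\qquad
\Delta=\delta M+8M(1+\lambda_+)\eta\gamma^{-2}.
\]
Choose $k$ so that $\delta\le\gamma/2$, $\eta\le\gamma/4$ and $\Delta/s\le\gamma/2$.
Some $k=3n+\mathrm{poly}(L)$ suffices. Define
\[
u_-=\ell^o+8r^oA_k(x^o),\qquad u_+=\ell^o+\frac{8r^oA_k(x^o)}{1-2^{-k}},
\]
and define $v_\pm$ likewise. By Eq.~\eqref{eq:euler}, $u_-\le u\le u_+$ and
$u_+-u_-\le\delta r^o\theta^o\le\delta\min(u,M)$, and similarly for $v$. The set
\[
\widehat T=\{t\ge0:\exists z\in\Sc\ \exists(a,b)\in B,\ \
u_-\le at\le u_+\ \land\ v_-\le bt\le v_+\}
\]
is semialgebraic and contains $\Tc$. Compute it by cell decomposition. Obtain
$\widetilde T$ by closing its intervals and rounding their endpoints outward by at
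most $\gamma/2$. This proves (a). For (b) and (c), it suffices to show that every
$t\in\widehat T$ is within $\gamma/2$ of the closed set in question.

Let $z$ and $(a,b)$ witness $t\in\widehat T$. Then
\begin{equation}\label{eq:err}
|at-u|\le\delta\min(u,M),\qquad|bt-v|\le\delta\min(v,M).
\end{equation}
If $t=0$, this forces $u=v=0$, so $t\in\Tc$. Otherwise $u,v>0$, and both $at/u$ and
$bt/v$ lie in $[1-\delta,1+\delta]$. The speeds $u/t$ and $v/t$ then differ from $a$
and $b$ by a relative error of at most $2\delta\le\gamma$. This proves (b).

For (c), put $\lambda=v/u$. Then $|\lambda-b/a|\le4\delta\,b/a\le\eta$, and
$b/a\in[\lambda_-,\lambda_+]$. If $\lambda\in[\lambda_-,\lambda_+]$, let
$(u',v')=(u,v)$. Otherwise $\lambda$ is within $\eta$ of some
$\lambda^*\in\{\lambda_-,\lambda_+\}$. Lemma~\ref{lem:stable} then gives
$(u',v')=(u',\lambda^*u')\in K$ with
\[
|u'-u|\le8M\eta\gamma^{-2},\qquad
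|v'-v|\le\lambda_+|u'-u|+\eta u\le8M(1+\lambda_+)\eta\gamma^{-2}.
\]
In both cases $v'/u'\in[\lambda_-,\lambda_+]$. By Eq.~\eqref{eq:err}, each coordinate
of $(u',v')$ differs from that of $t(a,b)$ by at most $\Delta$. A configuration
$z'\in\Sc$ with distances $(u',v')$ therefore satisfies
\[
f(z')\le g(z'),\qquad f(z')\le t+\Delta/s,\qquad g(z')\ge t-\Delta/s .
\]
So the nonempty interval $[f(z'),g(z')]\subseteq\Tc$ is within $\gamma/2$ of $t$.
\end{proof}

For every geometry, the ratios excluded in (c) form a set of measure at most
$2^{1-n}N'$. For a fixed encounter with $\lambda_\pm\notin\mathcal E$, part (c)
applies for all sufficiently large $n$. The algorithm neither needs nor computes
$\mathcal E$.

\section{Future Work}

The main question left open is an exact decision procedure for constant but unknown
radii at the exceptional speed ratios. There the equations for a grazing encounter
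contain angles together with their sines and cosines. Their solutions need not be
algebraic, so our use of Baker's bound does not carry over.

A second task is to make the method practical. General cell decomposition in twelve
or more variables is far too slow for use on board. Listing the relevant strata
explicitly could replace it, and might lead to small explicit values for $N$ and
$N'$. Such a list would also be a natural target for formalization on top of the Coq
library of \cite{waves}.

\section{Conclusion}

For algebraic encounters between turn-to-bearing maneuvers whose radii and speeds vary
within known ranges, safety is decidable in polynomial time, for any separation
distance and over unbounded time. The set of conflict times can be enclosed with error
$2^{-n}$ at a cost polynomial in $n$ and the input length. For constant radii we
obtained an enclosure at polynomial cost that is always sound, and that has the same
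accuracy away from a bounded number of exceptional speed ratios.

\end{document}
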